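# A Short Proof that the Knowledge Gradient Policy Takes Dominated Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edwards, Fearnhead and Glazebrook proved that the Knowledge Gradient (KG) policy can choose a dominated arm in any exponential family bandit whose rewards are bounded below. We prove this by comparing an arm with copies of itself that have returned the lowest possible reward. The proof needs no lemmas and no division into cases, and it treats any number of arms at once. It also gives the exact discount rates and horizons for which KG errs in the state concerned. Separately, we deduce both of their theorems on variants of KG from a single inequality.

## 1 Introduction

In a Bayesian multi-armed bandit, each pull of an arm earns a reward and also reveals something about that arm's future rewards. The knowledge gradient (KG) heuristic values this information by looking one observation ahead. It goes back to work on ranking and selection by Gupta and Miescke [6] and Frazier, Powell and Dayanik [5], and was carried over to bandits by Ryzhov, Powell and Frazier [9]. For exponential rewards, Ryzhov and Powell [8] saw that KG may assign no value to an observation. Ding and Ryzhov [3] showed that the offline policy can consequently neglect an arm for ever.

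Edwards, Fearnhead and Glazebrook [4] found a general defect in the online policy. Their main result (Theorem 6 in the arXiv numbering, which we use throughout) concerns rewards that are bounded below. It says that KG can then pull an arm although another has both a higher mean and more left to learn. Their proof is the only general one we know. It uses a lemma on KG over long horizons and a four-case characterisation of when an observation has zero value. It then reduces to two arms and gives separate constructions for rewards that are bounded and unbounded above.

We replace these steps with one calculation, in a state where every KG score can be read off from the definition. The cause of the error, a zero value of information for the better arm, is the one identified in [4, 8]. Particular states of our form also appear in [4], in the bounded case and in a Bernoulli example. Our contribution is to choose the state so that one identity proves the theorem for every family.

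Section 2 gives the model and the policy. Section 3 contains the whole proof, followed by two examples. Section 4 is a supplement, not used in Section 3, on the two theorems of [4] about modified policies. Section 5 concludes.

## 2 Exponential family bandits

### 2.1 The model

We use the setting of [4]. There are $k\ge2$ arms. Rewards from arm $a$ have density

$$f(y\mid\theta_a)=e^{\theta_a y-\psi(\theta_a)}$$

relative to a measure with support $\Omega$, whose end points satisfy $-\infty\le\min\Omega<\max\Omega\le\infty$. The parameters $\theta_a$ lie in an interval and have independent conjugate priors, with densities proportional to $e^{\Sigma_a\theta_a-n_a\psi(\theta_a)}$. The *state* of arm $a$ is the pair $(\Sigma_a,n_a)$, where $n_a>0$ and

$$\min\Omega<\mu_a:=\Sigma_a/n_a<\max\Omega .$$

As in [4], the next reward $Y_a$ has predictive mean $\mu_a$; see Diaconis and Ylvisaker [2] for background on these priors. The predictive density is an average of positive densities, so $Y_a$ has support $\Omega$.

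Pulling arm $a$ moves it to state $(\Sigma_a+Y_a,n_a+1)$ and leaves the other arms unchanged. Its new mean is

$$\mu_a'=\frac{\Sigma_a+Y_a}{n_a+1},\qquad\text{so that}\qquad E\mu_a'=\mu_a. \tag{2.1}$$

Rewards are discounted by a factor $\gamma\in(0,1]$ over a horizon $T$, which may be infinite if $\gamma<1$. We write $u^+=\max(u,0)$.

### 2.2 The KG policy

The expected rise in the largest mean from one pull of arm $a$ is

$$\nu_a=E\max\Big(\mu_a',\ \max_{b\ne a}\mu_b\Big)-\max_b\mu_b .$$

At time $t$, KG pulls an arm with the greatest score

$$S_a=\mu_a+H\nu_a,\qquad H=\sum_{j=1}^{T-t-1}\gamma^j . \tag{2.2}$$

This is the rule (2.6)–(2.8) of [4]. For fixed $t$, the weight $H$ tends to infinity as $\gamma\to1$ and $T\to\infty$.

### 2.3 Dominated arms

**Definition 1** ([4]). Arm $a$ *dominates* arm $b$ if $\mu_a>\mu_b$ and $n_a<n_b$.

A dominated arm thus offers less immediate reward and is already the better known of the two. As noted in [4], monotonicity results of Yu [12] for the Gittins index show that pulling it is never optimal over an infinite horizon.

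## 3 Dominated actions under KG

### 3.1 The main theorem

We let every rival of arm 1 be a copy of arm 1 that has received one more reward, the lowest possible. A pull of arm 1 can at worst bring it level with them, so KG expects to gain nothing from observing it. A pull of a rival can put that rival ahead.

**Theorem 2** ([4, Theorem 6]). *Let $\Omega$ be bounded below. For every $k\ge2$ there is a state in which KG chooses a dominated arm whenever $H$ is large enough, however ties are broken. In particular it does so for all $\gamma$ close enough to 1 and all large enough $T$.*

**Proof.** Let $m=\min\Omega$. Take any $n>0$ and any $x$ with $m<x<\max\Omega$, and put $\mu=(m+x)/2$. Give arm 1 the state $(n\mu,n)$ and every other arm the state $(n\mu+m,n+1)$. The other arms have mean $\mu-\frac{\mu-m}{n+1}\in(m,\mu)$, so their states are valid and arm 1 dominates them all.

A pull of arm 1 leaves it with a largest mean, because $Y_1\ge m$. Hence $\nu_1=E\mu_1'-\mu=0$.

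A pull of any arm $b\neq1$ gives it the mean

$$\mu_b'=\frac{n\mu+m+Y_b}{n+2}=\mu+\frac{Y_b-x}{n+2},$$

while the largest of the remaining means is $\mu$. Hence $\nu_b=E(Y_b-x)^+/(n+2)$, and

$$S_b-S_1=H\,\frac{E(Y_b-x)^+}{n+2}-\frac{\mu-m}{n+1}. \tag{3.1}$$

The expectation is positive because $x<\max\Omega$. For large $H$, therefore, KG rejects arm 1, which is the only undominated arm. ∎

Since (3.1) is an identity, it also says when the error occurs. In this state KG is forced to take a dominated action exactly when

$$H>H^*:=\frac{(n+2)(\mu-m)}{(n+1)\,E(Y_b-x)^+}. \tag{3.2}$$

Such states can arise in ordinary play. Suppose that two arms share the prior $(n\mu,n)$, that $T=\infty$ and that $\gamma/(1-\gamma)>H^*$. If the first pull returns $m$, then KG pulls the same arm again in preference to its untried twin. For Bernoulli or Poisson rewards this happens with positive probability.

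### 3.2 Examples

In both examples $m=0$, so $x=2\mu$.

#### 3.2.1 Exponential rewards

In state $(n\mu,n+1)$ the unknown rate has a Gamma distribution with shape $n+2$ and rate $n\mu$. Thus $P(Y_b>y)=(1+y/(n\mu))^{-(n+2)}$. Integrating over $y>2\mu$ gives

$$E(Y_b-2\mu)^+=\frac{n\mu}{n+1}\Big(1+\frac2n\Big)^{-(n+1)},\qquad H^*=\Big(1+\frac2n\Big)^{n+2}.$$

The threshold does not depend on $\mu$. With $n=2$ and $T=\infty$, KG takes a dominated action for every $\gamma>16/17$.

#### 3.2.2 Bernoulli rewards

Here $0<\mu<1/2$ and $P(Y_b=1)=n\mu/(n+1)$, so

$$H^*=\frac{n+2}{n(1-2\mu)}.$$

This agrees with the calculation in Section 3.3.2 of [4]. The threshold approaches 1 for large $n$ and small $\mu$. With $T=\infty$, every $\gamma>1/2$ therefore produces a dominated action in some state.

## 4 Variants of KG which avoid dominated actions

Two further theorems in [4] state that the policies KGI and PKG avoid these errors. They are proved there by separate arguments which quote results on stochastic orders. We derive both from one inequality, Lemma 4.

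The two lemmas below are known, and we prove them only to keep the paper self-contained. The first is a form of the crossing criterion of Karlin and Novikoff [7]; see also Whitt [11]. The second follows from comparisons in Yu [12], and our proof uses Shaked's [10] argument for mixtures. Bayraktar and Wang [1] give related comparisons for non-conjugate priors.

**Lemma 3.** *Let $X_1,X_2$ be integrable random variables in an open interval $J$, with $EX_1\ge EX_2$. Suppose that their densities relative to a common measure satisfy $p_1\le p_2$ on some interval and $p_1\ge p_2$ outside it. Then $E\phi(X_1)\ge E\phi(X_2)$ for every non-negative, non-decreasing, convex function $\phi$ on $J$.*

**Proof.** Let $G(u)=P(X_1>u)-P(X_2>u)$. Suppose that $G(u)>0>G(v)$ for some $u<v$. Then the integrals of $p_1-p_2$ over $(-\infty,u]$, $(u,v]$ and $(v,\infty)$ have signs $-,+,-$, contrary to the hypothesis.

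So for each $c$, either $G\ge0$ on $[c,\infty)$ or $G\le0$ on $(-\infty,c]$. Since $\int G=EX_1-EX_2\ge0$, in both cases

$$E(X_1-c)^+-E(X_2-c)^+=\int_c^\infty G\ge0 .$$

Any $\phi$ as in the statement is a constant plus $\int(\,\cdot-c)^+\rho(dc)$ for a positive measure $\rho$. Tonelli's theorem completes the proof. ∎

**Lemma 4.** *If arm 1 dominates arm 2, then $E(Y_1-c)^+\ge E(Y_2-c)^+$ for all real $c$.*

**Proof.** Index the reward distributions by their mean $z=\psi'(\theta)$, which is continuous and strictly increasing in $\theta$. Write $f_z$ for the density and put $h(z)=E[(Y-c)^+\mid z]$.

Let $0\le\alpha\le1$ and $z\le\alpha z_0+(1-\alpha)z_1$. The ratio of $\alpha f_{z_0}+(1-\alpha)f_{z_1}$ to $f_z$ is a non-negative combination of exponentials in $y$. It is therefore convex, and the set where it is below 1 is an interval. Lemma 3 gives

$$h(z)\le\alpha h(z_0)+(1-\alpha)h(z_1),$$

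so $h$ is convex and, taking $\alpha=1$, non-decreasing.

Up to an additive constant, the log ratio of the two prior densities is $(\Sigma_1-\Sigma_2)\theta+(n_2-n_1)\psi(\theta)$. This is convex, so the log ratio is negative precisely on an interval of $\theta$, and hence of $z$. The variables $Z_a=\psi'(\theta_a)$ have means $\mu_1>\mu_2$. Lemma 3 now gives $Eh(Z_1)\ge Eh(Z_2)$, which is the claim. ∎

Both policies are built from the function

$$L_a(\lambda)=E(\mu_a'-\lambda)^+=\frac{E(Y_a-c_a(\lambda))^+}{n_a+1},\qquad c_a(\lambda)=\lambda+n_a(\lambda-\mu_a).$$

When arm 1 dominates arm 2, Lemma 4 and $n_1<n_2$ give

$$c_1(\lambda)\le c_2(\lambda')\quad\Longrightarrow\quad L_1(\lambda)\ge L_2(\lambda'). \tag{4.1}$$

The condition on the left holds in particular when $\lambda=\lambda'\ge\mu_2$.

**KG-index (KGI).** This policy pulls an arm with the greatest index $\lambda_a$, defined as the zero of

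$$F_a(\lambda)=\mu_a-\lambda+HL_a(\lambda).$$

The function $F_a$ is continuous, decreases strictly to $-\infty$ and is non-negative at $\mu_a$. So the zero exists, is unique and satisfies $\lambda_a\ge\mu_a$.

**Theorem 5** ([4, Theorem 10]). *No arm chosen by KGI is dominated.*

**Proof.** If arm 1 dominates arm 2, then (4.1) gives $F_1(\lambda_2)>F_2(\lambda_2)=0$. Hence $\lambda_1>\lambda_2$. ∎

**Positive KG (PKG).** This policy maximises $\mu_a+HL_a(r_a)$, where

$$r_a=\mu_a+\Big|\mu_a-\max_{b\ne a}\mu_b\Big|.$$

As in [4], arm 1 *strictly dominates* arm 2 if $\mu_1>\mu_2$ and $n_1+1\le n_2$.

**Theorem 6** ([4, Theorem 9]). *No arm chosen by PKG is strictly dominated.*

**Proof.** Let arm 1 strictly dominate arm 2, so that $r_2=\max_b\mu_b$. By (4.1) it suffices to show that $c_1(r_1)\le c_2(r_2)$. If $\mu_1<r_2$, this holds because $r_1=r_2\ge\mu_2$. Otherwise $\mu_1=r_2$. Putting $\delta=\mu_1-\mu_2$, we then have $r_1\le\mu_1+\delta$ and

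$$c_1(r_1)\le\mu_1+(n_1+1)\delta\le\mu_1+n_2\delta=c_2(r_2).\qquad∎$$

## 5 Conclusion

When rewards are bounded below, KG can prefer an arm that has just returned the worst possible reward to an otherwise identical arm that has not been pulled. Identity (3.1) records this preference, proves the main theorem of [4] and gives the exact threshold in the state used. It relies only on the linear updating rule (2.1) and on the rival's reward having some chance of exceeding $x$. The same proof therefore applies to any model of independent arms with these two properties and rewards bounded below.
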